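# A Cubic Depth Law for MAP Inference in Random Linear Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multi-layer vector approximate message passing (ML-VAMP) estimates the input of a deep network by alternating forward and reverse passes. Its state evolution gives the error after a fixed number of passes. It does not say how the cost of reaching the maximum a posteriori (MAP) estimate grows with depth, or whether another method would be cheaper. This work answers both questions for linear networks with Gaussian input, Gaussian output noise, and $L$ independent, square, orthogonally invariant weight matrices. The singular values may follow any bounded law other than a point mass, scaled so that MAP estimation recovers half of the input variance. For large $L$, in the limit of infinite width, computing the MAP estimate to relative squared error $\epsilon\le 1/2$ takes $\Theta(L^3\log(1/\epsilon))$ matrix–vector products. The lower bound covers all adaptive randomized algorithms, even those that multiply by the singular vector matrices of individual layers, and ML-VAMP attains it. With $o(L^3)$ products, no algorithm is asymptotically better than the zero estimate.

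## I. Introduction

Consider a network with $L$ linear layers of width $N$,

$$
\mathbf z^0_\ell=\mathbf W_\ell\mathbf z^0_{\ell-1},\quad \ell=1,\dots,L,\qquad \mathbf y=\mathbf z^0_L+\boldsymbol\xi, \tag{1}
$$

where $\mathbf z^0_0$ and $\boldsymbol\xi$ are independent $\mathcal N(\mathbf 0,\mathbf I_N)$ vectors. The task is to recover the input from $\mathbf y$. With $\mathbf M=\mathbf W_L\cdots\mathbf W_1$, the MAP estimate is

$$
\hat{\mathbf z}_{\rm map}=\arg\min_{\mathbf z}\ \tfrac12\|\mathbf z\|^2+\tfrac12\|\mathbf y-\mathbf M\mathbf z\|^2 . \tag{2}
$$

This is the simplest instance of reconstruction with a deep generative prior [2]. It is the model of Pandit, Sahraee, Fletcher and Rangan [1] with identity activations, except that our $L$ counts only the weight matrices.

In [1], MAP inference is performed by ML-VAMP, an algorithm introduced in [3]. That paper shows that fixed points of the algorithm are critical points of the MAP objective. It also gives a state evolution (SE) for fixed depth and iteration number as $N\to\infty$. Related multi-layer analyses appear in [4]–[6]. None of these determines how many iterations a deep network requires. Each iteration already crosses every layer in both directions, so one might hope that a few would suffice, perhaps with momentum or a better update order.

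Two kinds of lower bounds are relevant. The first shows that message passing is optimal within a class of iterative methods, for i.i.d. matrices [7] and in rotationally invariant models [8], [9]. The second bounds the number of matrix–vector products needed to solve a linear system, in terms of its dimension or condition number [10]–[12]. Both concern a single matrix. In (1), every layer can be well conditioned, and the algorithm can access the factors of $\mathbf M$ separately. We know of no earlier lower bound for this problem that is superlinear in $L$.

This work determines the dependence on depth for the random weights of Assumption 1 below. For large $L$ and $N\to\infty$, the smallest relative squared error in computing $\hat{\mathbf z}_{\rm map}$ from $T\ge12L$ products is

$$
\exp\big[-\Theta\big(\sqrt\tau+\tau\big)\big],\qquad \tau=T/L^3. \tag{3}
$$

There are three steps. First, no ordering of the SE updates improves on (3). Second, the progress of an arbitrary adaptive algorithm is bounded by that of some ordering of the SE updates. Third, the ordinary passes of ML-VAMP achieve (3). Thus ML-VAMP needs order $L^2$ iterations on this convex problem, and no algorithm based on matrix–vector products can save more than a constant factor.

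## II. ML-VAMP and the Query Model

**Assumption 1.** The weights are $\mathbf W_\ell=\mathbf U_\ell\mathbf S_\ell\mathbf V_\ell$. The matrices $\mathbf U_\ell,\mathbf V_\ell$ are Haar orthogonal and independent of each other and of $(\mathbf z_0^0,\boldsymbol\xi)$. Each $\mathbf S_\ell$ is deterministic and diagonal, with sorted entries in $[0,S_{\max}]$ whose empirical law converges to the same limit $\mu$. The law $\mu$ is not a point mass, and

$$
\Big\langle \frac1{1+s^2}\Big\rangle=\frac12,\qquad\text{where }\langle\cdot\rangle:=\int\cdot\;d\mu(s). \tag{4}
$$

Any bounded law with $\mu(\{0\})<1/2$ satisfies (4) after rescaling. One example is i.i.d. $\mathcal N(0,2/N)$ weights, conditioned on their singular values. Another has half of the singular values equal to $\sqrt\kappa$ and half equal to $1/\sqrt\kappa$. Here the condition number $\kappa>1$ of a layer may be arbitrarily close to one.

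Unless stated otherwise, $c,C,L_0$ denote positive constants that depend only on $\mu$. We set $m=\langle s^2\rangle$.

Let $\mathrm{mse}(\hat{\mathbf z})=\mathbb E\|\hat{\mathbf z}-\mathbf z_0^0\|^2/N$. Since (2) is also the posterior mean,

$$
\mathrm{mse}(\hat{\mathbf z})=\mathrm{mse}(\hat{\mathbf z}_{\rm map})+\tfrac1N\mathbb E\|\hat{\mathbf z}-\hat{\mathbf z}_{\rm map}\|^2 .
$$

Under (4), $\mathrm{mse}(\hat{\mathbf z}_{\rm map})\to1/2$ at every depth (Appendix A). The relative squared error $\mathbb E\|\hat{\mathbf z}-\hat{\mathbf z}_{\rm map}\|^2/\mathbb E\|\hat{\mathbf z}_{\rm map}\|^2$ is therefore asymptotically $2\,\mathrm{mse}(\hat{\mathbf z})-1$.

A *$T$-query algorithm* is given $\mathbf y$ and all the $\mathbf S_\ell$, makes at most $T$ queries, and outputs an estimate. A query multiplies a vector by one of $\mathbf U_\ell,\mathbf V_\ell,\mathbf U_\ell^{\mathsf T},\mathbf V_\ell^{\mathsf T}$. The matrix, the vector and the output may be arbitrary measurable functions of the past and of a random seed. Memory and arithmetic are unlimited. A product with $\mathbf W_\ell$, its transpose, or any regularized inverse costs two queries.

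For (1), ML-VAMP takes the following form. It keeps forward messages $\mathbf r^+_\ell$ and reverse messages $\mathbf r_\ell^-$, with precisions $a_\ell$ and $b_\ell$ (called $\gamma^\pm_\ell$ in [1]). The boundary values are $\mathbf r_0^+=\mathbf 0$, $\mathbf r_L^-=\mathbf y$ and $a_0=b_L=1$. Initially $b_\ell=0$ for $\ell<L$. A visit to layer $\ell$ computes

$$
\hat{\mathbf z}_{\ell-1}=(a_{\ell-1}\mathbf I+b_\ell\mathbf W_\ell^{\mathsf T}\mathbf W_\ell)^{-1}(a_{\ell-1}\mathbf r^+_{\ell-1}+b_\ell\mathbf W_\ell^{\mathsf T}\mathbf r^-_\ell)
$$

and then makes either a forward or a reverse update:

$$
\begin{aligned}
a_\ell&\leftarrow f^+(a_{\ell-1},b_\ell), & a_\ell\mathbf r^+_\ell&\leftarrow(a_\ell+b_\ell)\mathbf W_\ell\hat{\mathbf z}_{\ell-1}-b_\ell\mathbf r^-_\ell,\\
b_{\ell-1}&\leftarrow f^-(a_{\ell-1},b_\ell), & b_{\ell-1}\mathbf r^-_{\ell-1}&\leftarrow(a_{\ell-1}+b_{\ell-1})\hat{\mathbf z}_{\ell-1}-a_{\ell-1}\mathbf r^+_{\ell-1}.
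\end{aligned} \tag{5}
$$

Here

$$
f^+(a,b)=\Big\langle\frac{s^2}{a+bs^2}\Big\rangle^{-1}-b,\qquad f^-(a,b)=\Big\langle\frac{1}{a+bs^2}\Big\rangle^{-1}-a. \tag{6}
$$

At finite $N$, the algorithm takes these averages over the entries of $\mathbf S_\ell$. One iteration makes forward updates for $\ell=1,\dots,L-1$ and then reverse updates for $\ell=L,\dots,1$. It uses at most $6L$ queries and outputs $\hat{\mathbf z}_0$.

## III. Update Schedules and Connections to Mass Movement

The SE consists of the precision updates in (5), and it predicts the input error $\langle1/(1+b_1s^2)\rangle$. We first allow these updates to be made in any order. Define

$$
R_C(\tau):=\tfrac12+\tfrac12\exp\big[-C(\sqrt\tau+\tau)\big].
$$

**Theorem 1.** *Let $\mu$ satisfy Assumption 1, and let $L\ge L_0$ and $T\ge L$. Start from $a_\ell=m^{-\ell}$ and $b_\ell=0$ for $\ell<L$, with $b_L=1$. After any sequence of at most $T$ precision updates,*

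$$
\Big\langle\frac1{1+b_1s^2}\Big\rangle\ge R_C(T/L^3).
$$

*Proof.* See Appendix B. ∎

To see where the cube comes from, regard the amount by which an update would raise a log-precision as a mass. Making the update removes this mass and splits it between the next update in the same direction and an update in the opposite direction. Mass disappears only at the ends of the network.

Paterson, Peres, Thorup, Winkler and Zwick [13, Lemma 5.10] proved that order $L^3$ local mean-preserving moves are needed to carry a constant fraction of a point mass a distance $L$. They used this to bound the overhang of a stack of blocks; see also [14]. Their result does not apply here, because our splitting ratio depends on the state and degenerates as $b/a\to0$. We borrow their Cauchy–Schwarz argument and use a potential that compensates for this degeneracy.

## IV. Query Complexity in the Large System Limit

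Our main result extends Theorem 1 to all algorithms.

**Theorem 2.** *Under Assumption 1, let $L\ge L_0$ and $T\ge L$.*

*(a) Every sequence of $T$-query algorithms satisfies*

$$
\liminf_{N\to\infty}\ \mathrm{mse}(\hat{\mathbf z})\ge R_C(T/L^3).
$$

*(b) If $\mu$ has finite support and every $\mathbf S_\ell$ has empirical law exactly $\mu$, then every $T$-query algorithm satisfies*

$$
\mathrm{mse}(\hat{\mathbf z})\ge R_C(T/L^3)-CT^2L\sqrt{(\ln N)/N}.
$$

*Proof.* See Appendix C. ∎

Some condition on the width is necessary, since $2NL$ queries reveal all the weights. Part (b) shows that, for finitely supported spectra, a width polynomial in $L$ suffices for the cubic lower bound.

**Theorem 3.** *Under Assumption 1, for all $L\ge2$ and $k\ge2$, the output of ML-VAMP after $k$ iterations satisfies*

$$
\lim_{N\to\infty}\mathrm{mse}(\hat{\mathbf z}_0)\le R_c(k/L^2).
$$

*Proof.* See Appendix D. ∎

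Taking $k=\lfloor T/(6L)\rfloor$ gives (3). In particular, for $L\ge L_0$ and $N\to\infty$:

- Reaching relative squared error $\epsilon\le1/2$ takes $\Theta(L^3\ln(1/\epsilon))$ queries.
- For $12L\le T\le L^3$, the best algorithm removes a fraction $\Theta(\sqrt{T/L^3})$ of the input variance.
- After $2\le k\le L^2$ iterations, ML-VAMP has error $1-\Theta(\sqrt k/L)$, while the MAP error is $1/2$. The SE therefore does not describe the MAP estimate until $k$ is of order $L^2$.

The lower bound is not an artifact of exact linearity. The next statement covers, for example, leaky ReLUs with slope close to one. The required closeness depends on the depth.

**Corollary 1.** *Under Assumption 1, for every $L\ge L_0$ there is $\delta_L>0$ with the following property. Replace the layers in (1) by $\mathbf z^0_\ell=\phi_\ell(\mathbf W_\ell\mathbf z^0_{\ell-1})$, where the $\phi_\ell$ are continuous, act componentwise, and satisfy $|\phi_\ell(t)-t|\le\delta_L(1+|t|)$. Then every global MAP estimate has $\limsup_N\mathrm{mse}\le0.51$, while every sequence of algorithms with at most $cL^3$ queries has $\liminf_N\mathrm{mse}\ge0.99$.*

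*Proof.* See Appendix E. ∎

## Conclusions

For the random linear networks of Assumption 1, evaluating the network takes $L$ matrix–vector products, but MAP inference takes order $L^3$. ML-VAMP attains the optimal tradeoff between cost and accuracy up to constant factors in the cost. The results do not cover noise in the hidden layers, unequal widths, or activations far from the identity, where the dependence on depth may be different.

## Appendix A: Preliminaries

### A. The MAP error

We have $\mathrm{mse}(\hat{\mathbf z}_{\rm map})=\mathbb E\,\mathrm{tr}(\mathbf I+\mathbf M^{\mathsf T}\mathbf M)^{-1}/N$. Independent Haar orthogonal matrices are asymptotically free from each other and from bounded deterministic matrices [16]. Hence the spectrum of $\mathbf M^{\mathsf T}\mathbf M$ converges to the $L$-fold free multiplicative convolution of the law of $s^2$.

For a law $\nu$ on $[0,\infty)$ with $\nu(\{0\})<1/2$, the $S$-transform at $-1/2$ is the unique $t>0$ with $\int(1+t\lambda)^{-1}d\nu(\lambda)=1/2$. By (4), this value is $1$ for each factor. The $S$-transform is multiplicative [17], so the value is also $1$ for the product. Thus $\mathrm{mse}(\hat{\mathbf z}_{\rm map})\to1/2$.

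### B. Logarithmic form of the SE

Let $q=1/(1+e^Ds^2)$ and define

$$
p(D)=\langle q\rangle,\qquad F(D)=\ln\frac{1-p(D)}{p(D)},\qquad \psi(D)=D-F(D).
$$

With $D=\ln(b/a)$, (6) becomes

$$
f^+(a,b)=ae^{\psi(D)}=be^{-F(D)},\qquad f^-(a,b)=be^{-\psi(D)}=ae^{F(D)}. \tag{7}
$$

By (4), $F(0)=\psi(0)=0$. Differentiation gives

$$
F'=\frac{\langle q(1-q)\rangle}{p(1-p)}>0,\qquad \psi'=\frac{\mathrm{Var}(q)}{p(1-p)}>0,\qquad F'+\psi'=1 .
$$

For any singular value law other than $\delta_0$, the same formulas show that $f^\pm$ are nondecreasing in both arguments and homogeneous of degree one.

As $D\to-\infty$, we have $1-q=e^Ds^2+O(e^{2D})$. Together with continuity, this gives

$$
\psi(-\infty)=-\ln m,\qquad F'(D)\ge c,\qquad ce^D\le\psi'(D)\le Ce^D\qquad(D\le1). \tag{8}
$$

A *state* is a list $(u_0,\dots,u_{L-1};w_1,\dots,w_L)$ with $u_0=w_L=0$. It represents $u_\ell=\ln a_\ell$ and $w_\ell=\ln b_\ell$. Put

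$$
D_\ell=w_\ell-u_{\ell-1},\qquad d_\ell=w_\ell-u_\ell .
$$

The predicted input error is $p(D_1)$. The precisions $a_L$ and $b_0$ affect no other precision. The remaining updates are the *moves*

$$
u_\ell\leftarrow u_{\ell-1}+\psi(D_\ell),\qquad w_\ell\leftarrow w_{\ell+1}-\psi(D_{\ell+1}),\qquad 1\le\ell\le L-1. \tag{9}
$$

The inputs of these moves are $(u_{\ell-1},w_\ell)$ and $(u_\ell,w_{\ell+1})$, respectively. Each right side is strictly increasing in both inputs and commutes with adding a constant to both. In particular, moves preserve the coordinatewise order of states.

## Appendix B: Proof of Theorem 1

### A. A comparison state

Call a state *admissible* if no move would decrease a coordinate. By (9), this means

$$
F(D_1)\le d_1\le F(D_2)\le\dots\le d_{L-1}\le F(D_L). \tag{10}
$$

By monotonicity, moves preserve admissibility. They can only increase $D_1=w_1$ and decrease $D_L=-u_{L-1}$. Hence all the $D_\ell$ stay within their initial range.

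For $x>0$, let $\bar x=\min(x,1)$ and define two profiles:

$$
\begin{aligned}
u'_\ell&=\ell\,\psi(-x), & w'_\ell&=-x+(\ell-1)\psi(-x),\\
u''_\ell&=-\bar x-(L-\ell-1)\psi(\bar x), & w''_\ell&=-(L-\ell)\psi(\bar x).
\end{aligned}
$$

Both are nonpositive and are unchanged by (9). The first has $D_\ell\equiv-x$ and $u'_0=0$. The second has $D_\ell\equiv\bar x$ and $w''_L=0$.

Their coordinatewise maximum $\mathcal V_x$ is therefore an admissible state. In it, and in every state reached from it, all $D_\ell$ and $d_\ell$ lie in $[-x,\bar x]$.

Both $|\psi(-x)|$ and $\psi(\bar x)$ lie in $[c\bar x,C\bar x]$. The differences $u'-u''$ and $w'-w''$ are decreasing and affine in $\ell$, and they vanish within $Cx/\bar x$ of

$$
\ell_*=\frac{L\,\psi(\bar x)}{\psi(\bar x)+|\psi(-x)|}.
$$

So for $x\le\ln L$ and $L\ge L_0$, there are integers $cL\le n_1<n_2\le(1-c)L$, both within $C(1+x)$ of $\ell_*$, such that $\mathcal V_x$ equals the first profile for $\ell\le n_1$ and the second for $\ell\ge n_2$.

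Since $\psi(-x)>-\ln m$, the state $\mathcal V_x$ dominates the initial state of Theorem 1. That theorem thus follows from the next result.

**Proposition 1.** *Let $L\ge L_0$, $T\ge L$, $\tau=T/L^3$ and $x=\max\{1,\frac12\ln(1/\tau)\}$, so that $e^x\le L$. After at most $T$ moves from $\mathcal V_x$, we have $p(D_1)\ge R_C(\tau)$.*

### B. The potential

Let $g(t)=1-e^{-t}$ and

$$
G(t)=\int_0^tg,\qquad K(D)=\int_0^Dg(F(t))\,\psi'(t)\,dt .
$$

Both $G$ and $K$ are nonnegative. By (8), $|K'(D)|\le C\min(|D|,1)$ for $D\le1$. Define

$$
\Phi=\sum_{\ell=1}^L\big[K(D_\ell)+G(F(D_\ell))\big]-\sum_{\ell=1}^{L-1}G(d_\ell).
$$

The bracket has derivative $g(F(D_\ell))$ with respect to $D_\ell$.

**Lemma 1.** *Let $x>0$. Suppose that at most $T$ moves from $\mathcal V_x$ raise the sum of all coordinates by $Z$ and lower $\Phi$ by $\Delta$. Then*

$$
Z\le C\sqrt{T\Delta}+C\Delta, \tag{11}
$$

$$
\Delta\le\sum_{\ell=1}^L\big[K(D_\ell^{\rm init})-K(D_\ell)\big]+C\bar x^2e^x. \tag{12}
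$$

*Proof.* Carry out a move of size $\delta$ continuously, with parameter $t\in[0,\delta]$. Raising $u_\ell$ lowers both entries of $(D,d)=(D_{\ell+1},d_\ell)$ by $t$. Raising $w_\ell$ raises both entries of $(D,d)=(D_\ell,d_\ell)$ by $t$. Write $(D_t,d_t)$ for the current values, and let $\gamma=|\psi(D_t)-\psi(D)|$.

In the first case, (10) gives $d_t\le F(D_t)-\gamma$, and $\Phi$ decreases at rate $g(F(D_t))-g(d_t)$. In the second case, $d_t\ge F(D_t)+\gamma$, and $\Phi$ decreases at rate $g(d_t)-g(F(D_t))$.

Since $\psi$ is bounded on $(-\infty,1]$, we have $g'\ge ce^{-D_t}$ within distance $\gamma$ of $F(D_t)$. Also, (8) gives $\gamma\ge ce^{D_t}\min(t,1)$. In both cases the rate is therefore at least $c\min(t,1)$, so the move lowers $\Phi$ by at least $c\min(\delta^2,\delta)$.

Apply Cauchy–Schwarz to the moves with $\delta\le1$ and sum the others directly. This proves (11).

The $G$ terms in $\Phi$ form an alternating sum along the monotone sequence (10), which lies in $[-x,\bar x]$. This sum is bounded in absolute value by the maximum of $G$ on that interval plus its total variation there. Both are at most $C\bar x^2e^x$, which proves (12). ∎

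### C. Small budgets

Suppose $\tau\le e^{-2}$, so that $e^{-x}=\sqrt\tau$ and $\bar x=1$. We bound the sum in (12) in terms of $Z$.

*Indices $i\le n_1$.* Admissibility gives $w_\ell-w_{\ell-1}\ge\psi(D_\ell)$, and $w_1-w_1'=D_1+x$. So for $\ell\le n_1$, the coordinate $w_\ell$ has gained at least

$$
\sum_{i\le\ell}[\psi(D_i)-\psi(-x)].
$$

The terms are nonnegative and nondecreasing in $i$. Summing over $\ell$, with $j=n_1+1-i$, gives

$$
Z\ge\tfrac12j^2[\psi(D_i)-\psi(-x)]\ge cj^2(e^{D_i}-e^{-x}). \tag{13}
$$

Hence

$$
K(-x)-K(D_i)\le C(D_i+x)\le C\ln(1+CZe^x/j^2).
$$

Since $\sum_{j\ge1}\ln(1+A/j^2)\le\pi\sqrt A$, these indices contribute at most $C\sqrt{Ze^x}$.

*Indices $i>n_2$.* In the same way, for $\ell>n_2$ the coordinate $u_{\ell-1}$ has gained at least $\sum_{i\ge\ell}[\psi(1)-\psi(D_i)]$. With $j=i-n_2$, this gives $Z\ge cj^2\min(1,1-D_i)$. As $K\ge0$, we get $K(1)-K(D_i)\le C\min(1,Z/j^2)$. These indices contribute at most $C\sqrt Z$.

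*Remaining indices.* There are at most $Cx$ of them, and each contributes at most $Cx$.

Altogether, $\Delta\le C\sqrt{Ze^x}+Ce^x$. Write $Z=Ae^{-x}L^2$. Since $e^x\le L$, we obtain $\Delta\le C(\sqrt A+1)L$. Moreover, $\sqrt{TL}=e^{-x}L^2\ge L$. Thus (11) yields $A\le C(\sqrt A+1)$, and so $A\le C$.

Taking $i=1$ in (13) now gives $e^{D_1}\le C\sqrt\tau$. Since $1-p(D)\le me^D$,

$$
2p(D_1)-1\ge1-C\sqrt\tau. \tag{14}
$$

### D. Large budgets

**Lemma 2.** *There is $c_0>0$ such that, for $0<x\le1$ and $L\ge L_0$, any state reached from $\mathcal V_x$ in at most $c_0L^3$ moves is dominated by $\mathcal V_{x/2}$.*

*Proof.* By (12), $\Delta\le CLx^2$. Then (11) gives

$$
Z\le C(\sqrt{c_0}+1/L)\,xL^2 . \tag{15}
$$

Let $n=n_1$ and the profiles $u',w',u'',w''$ be those for the parameter $x/2$. The four numbers $u_n',w_n',u_n'',w_n''$ are within $Cx$ of each other. Changing the parameter to $x$ lowers each by at least $cxL$. For large $L_0$, the coordinates $u_n,w_n$ of $\mathcal V_x$ are therefore below all four numbers by at least $c_1xL$, for some $c_1>0$.

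In every state reached, $|u_\ell-u_{\ell-1}|=|D_\ell-d_\ell|\le2x$, and similarly $|w_{\ell+1}-w_\ell|\le 2x$. The gains are thus $4x$-Lipschitz in $\ell$. A gain of $c_1xL$ in $u_n$ or $w_n$ would force $Z\ge cxL^2$. This contradicts (15) when $c_0$ is small and $L_0$ is large. Hence the final state has $w_n\le w_n'$ and $u_n\le u_n''$.

Consider the largest excess of the final state over $(u',w')$ among $u_0,\dots,u_n,w_1,\dots,w_n$, and suppose it is positive. It is not attained at $u_0$ or $w_n$. If it is attained at any other coordinate, admissibility and strict monotonicity force it to be attained at both inputs of that coordinate. Following the $u$ inputs leads to $u_0$, a contradiction.

So the state is below $(u',w')$ for $\ell\le n$. Following the $w$ inputs to $w_L$ shows in the same way that it is below $(u'',w'')$ for $\ell\ge n$. ∎

For $x\ge1$ we have $\mathcal V_x\le\mathcal V_1$. Apply Lemma 2 to consecutive blocks of $\lfloor c_0L^3\rfloor$ moves. After $T$ moves, the state is below $\mathcal V_{2^{-j}}$ with $j\le C(\tau+1)$. Hence $D_1\le-2^{-j}$ and

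$$
2p(D_1)-1\ge c\,e^{-C\tau}. \tag{16}
$$

Use (14) for $\tau$ below a small constant and (16) above it. This proves Proposition 1 and Theorem 1. ∎

## Appendix C: Proof of Theorem 2

### A. Precisions of an arbitrary algorithm

We first treat block spectra. Suppose that every $\mathbf S_\ell$ equals a matrix $\mathbf S\neq\mathbf 0$ that takes the value $s_j$ on a coordinate block $\mathcal E_j$ of dimension $N_j\ge hN$, for $j=1,\dots,J$. A subscript $S$ indicates that averages are taken over the entries of $\mathbf S$. The constants in this subsection are absolute.

The proof below uses Haar conditioning, as in the analysis of VAMP [15].

**Proposition 2.** *Let $T\ge L\ge2$, $0<\varepsilon\le c$, $T+3\le\varepsilon hN$ and $\theta=e^{CT\varepsilon}$. To any $T$-query algorithm one can attach evolving numbers $a_\ell,b_\ell\ge0$, with $a_0=b_L=1$, such that the following hold with probability at least $1-CJTe^{-c\varepsilon^2hN}$.*

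1. *Initially, $a_\ell\le\theta\langle s^2\rangle_S^{-\ell}$ and $b_\ell=0$ for $1\le\ell<L$.*
2. *Each query changes at most one of the numbers.*
3. *At all times, for $1\le\ell<L$,*

$$
a_\ell\le\theta f_S^+(a_{\ell-1},b_\ell)+(\theta-1)b_\ell,\qquad b_\ell\le\theta f^-_S(a_\ell,b_{\ell+1})+(\theta-1)a_\ell .
$$

4. *The output satisfies $\|\hat{\mathbf z}-\mathbf z_0^0\|^2/N\ge\theta^{-1}\langle1/(1+b_1s^2)\rangle_S$.*

*Proof.* Give the algorithm $\mathbf U_L$ and all the $\mathbf V_\ell$. Condition on these and on its seed. Put

$$
\mathbf x_\ell=\mathbf V_\ell\mathbf z^0_{\ell-1},\qquad \mathbf O_\ell=\mathbf V_{\ell+1}\mathbf U_\ell,\qquad \tilde{\boldsymbol\xi}=\mathbf U_L^{\mathsf T}\boldsymbol\xi .
$$

Then $\mathbf x_{\ell+1}=\mathbf O_\ell\mathbf S\mathbf x_\ell$, and the observation is $\tilde{\mathbf y}=\mathbf S\mathbf x_L+\tilde{\boldsymbol\xi}$. The vectors $\mathbf x_1,\tilde{\boldsymbol\xi}$ are standard Gaussian, the matrices $\mathbf O_1,\dots,\mathbf O_{L-1}$ are Haar, and all are independent. Only queries to $\mathbf O_\ell$ (forward) or $\mathbf O_\ell^{\mathsf T}$ (reverse) carry information.

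*Side information.* We maintain subspaces $\mathcal M_\ell$, initially zero. To *add* a vector to $\mathcal M_\ell$ means to adjoin its $J$ block components. Let $\boldsymbol\rho_{\ell j}$ be the projection of $\mathbf x_\ell$ onto $\mathcal H_{\ell j}=\mathcal E_j\cap\mathcal M_\ell^\perp$. At all times we reveal the projection of $\mathbf x_\ell$ onto $\mathcal M_\ell$ and the norms $\|\boldsymbol\rho_{\ell j}\|$.

At the start, we add $\tilde{\mathbf y}$ to $\mathcal M_L$. For a forward query $\mathbf v$, we first add $\mathbf v$ to $\mathcal M_\ell$, then reveal $\mathbf O_\ell\mathbf v$ and add it to $\mathcal M_{\ell+1}$. For a reverse query, the two subspaces exchange roles.

The queries made so far determine $\mathbf O_\ell$ on a subspace $\mathcal Q_\ell\subseteq\mathcal M_\ell$, with image $\mathcal P_\ell\subseteq\mathcal M_{\ell+1}$. Two facts hold at each stage.

(F1) Given the revealed information, $\boldsymbol\rho_{\ell j}$ is uniform on its sphere in $\mathcal H_{\ell j}$.

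(F2) Given also $\tilde{\boldsymbol\xi}$ and all the $\mathbf x_\ell$, each $\mathbf O_\ell$ is Haar distributed subject to its values on $\mathcal Q_\ell$ and on $\mathbf S\mathbf x_\ell$.

For (F2), condition first on these vectors. The matrices are then independent and Haar subject to $\mathbf O_\ell\mathbf S\mathbf x_\ell=\mathbf x_{\ell+1}$. Each query adds one linear constraint chosen from the past. The side information is a function of the vectors and the answers, so it adds no further conditioning.

For (F1), let block-diagonal orthogonal matrices $\mathbf G_\ell$ act by

$$
\mathbf x_\ell\mapsto\mathbf G_\ell\mathbf x_\ell,\qquad \mathbf O_\ell\mapsto\mathbf G_{\ell+1}\mathbf O_\ell\mathbf G_\ell^{\mathsf T},\qquad \tilde{\boldsymbol\xi}\mapsto\mathbf G_L\tilde{\boldsymbol\xi}.
$$

They commute with $\mathbf S$, so this action preserves the joint law. We claim that the conditional law is always invariant under the subgroup that fixes every $\mathcal M_\ell$ pointwise.

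Indeed, $\tilde{\mathbf y}$ and each answer are equivariant under the current subgroup. Conditioning an invariant law on an equivariant vector leaves it invariant under the stabilizer of that vector. The revealed projections and norms are invariant under the current subgroup, so conditioning on them also preserves invariance. The claim follows by induction. The subgroup acts transitively on the spheres in (F1), which proves that fact.

*The precisions.* Define

$$
\lambda_{\ell j}=\frac{N_j}{\|\boldsymbol\rho_{\ell j}\|^2},\qquad 
\eta_\ell=\frac N{\operatorname{dist}(\mathbf S\mathbf x_\ell,\mathcal Q_\ell)^2}=\frac N{\operatorname{dist}(\mathbf x_{\ell+1},\mathcal P_\ell)^2}.
$$

For $1\le\ell<L$, start with $a_\ell=\eta_\ell$ and $b_\ell=0$. Credit each increase of $\eta_\ell$ to $a_\ell$ if the query is forward, and to $b_\ell$ if it is reverse. Then item 2 holds, and $\eta_\ell=a_\ell+b_\ell$. We will show that, at all times,

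$$
\lambda_{\ell j}\le\theta\,(a_{\ell-1}+b_\ell s_j^2). \tag{17}
$$

Each estimate below is a standard tail bound for a projection of a Gaussian or spherical vector, and fails with probability at most $Ce^{-c\varepsilon^2hN}$. There are at most $CJT$ of them.

*Initial values.* The vector $\mathbf x_1$ is Gaussian, and $\mathbf x_{\ell+1}$ is uniform on the sphere of radius $\|\mathbf S\mathbf x_\ell\|$. So before $\tilde{\mathbf y}$ is added,

$$
\lambda_{\ell j}\le \frac{a_{\ell-1}}{1-\varepsilon},\qquad a_\ell\le \frac{a_{\ell-1}}{(1-\varepsilon)\langle s^2\rangle_S}.
$$

This gives item 1.

*Adding a known vector.* This removes at most one known direction from each $\mathcal H_{\ell j}$. By (F1), $\lambda_{\ell j}$ grows by a factor of at most $(1-\varepsilon^2)^{-1}$.

*Adding an answer.* Consider a forward query. We may take $\mathbf v$ to be a unit vector orthogonal to $\mathcal Q_\ell$. Let $\mathbf q$ be the component of $\mathbf S\mathbf x_\ell$ orthogonal to $\mathcal Q_\ell$, and put

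$$
\mathbf p=\mathbf O_\ell\mathbf q,\qquad \beta=\mathbf v^{\mathsf T}\mathbf q/\|\mathbf q\|^2,\qquad \omega^2=1-\beta^2\|\mathbf q\|^2.
$$

The new squared distance in the definition of $\eta_\ell$ is $\omega^2\|\mathbf q\|^2$. It is positive, since it is at least $\operatorname{dist}(\mathbf S\mathbf x_\ell,\mathcal M_\ell)^2$. Thus $\eta_\ell$ increases by $\Delta\eta=N\beta^2/\omega^2$. By (F2),

$$
\mathbf O_\ell\mathbf v=\beta\mathbf p+\omega\mathbf n,
$$

where $\mathbf n$ is uniform on the unit sphere orthogonal to $\mathcal P_\ell$ and $\mathbf p$.

Fix $j$ and abbreviate $\mathcal H_{\ell+1,j}$, $\boldsymbol\rho_{\ell+1,j}$, $\lambda_{\ell+1,j}$ to $\mathcal H,\boldsymbol\rho,\lambda$. The projection of $\mathbf p$ onto $\mathcal H$ is $\boldsymbol\rho$. Write the projection of $\mathbf n$ as $\zeta\boldsymbol\rho/\|\boldsymbol\rho\|+\mathbf n'$, with $\mathbf n'\perp\boldsymbol\rho$. The new residual is the component of $\boldsymbol\rho$ orthogonal to the projected answer. A computation in the plane of $\boldsymbol\rho$ and $\mathbf n'$ gives

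$$
\frac1{\|\boldsymbol\rho^{\rm new}\|^2}=\frac1{\|\boldsymbol\rho\|^2}+\frac{(\beta/\omega+\zeta/\|\boldsymbol\rho\|)^2}{\|\mathbf n'\|^2}. \tag{18}
$$

The space $\mathcal H\cap\boldsymbol\rho^\perp$ is orthogonal to $\mathcal P_\ell$ and $\mathbf p$, and has dimension at least $(1-\varepsilon)N_j$. The tail bounds therefore give $\|\mathbf n'\|^2\ge(1-\varepsilon)^2N_j/N$ and $\zeta^2\le\varepsilon^2N_j/N$. Hence

$$
\lambda^{\rm new}\le\lambda+\frac{(\sqrt{\Delta\eta}+\varepsilon\sqrt\lambda)^2}{(1-\varepsilon)^2}\le(1+C\varepsilon)(\lambda+\Delta\eta).
$$

For a reverse query, exchange $\mathbf p$ and $\mathbf q$. The projection of $\mathbf q$ onto $\mathcal H_{\ell j}$ is $s_j\boldsymbol\rho_{\ell j}$, so the same calculation gives

$$
\lambda_{\ell j}^{\rm new}\le(1+C\varepsilon)(\lambda_{\ell j}+s_j^2\Delta\eta).
$$

For $\tilde{\mathbf y}$, use (18) with $(\beta,\omega,\mathbf n)=(s_j,1,\tilde{\boldsymbol\xi})$. Now $\|\mathbf n'\|^2\ge(1-\varepsilon)^2N_j$ and $\zeta^2\le\varepsilon^2N_j$, so $\lambda_{Lj}^{\rm new}\le(1+C\varepsilon)(\lambda_{Lj}+s_j^2)$. These bounds prove (17) by induction.

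*Conclusion.* Since $\mathcal Q_\ell\subseteq\mathcal M_\ell$, (17) gives

$$
\frac1{a_\ell+b_\ell}\ge\frac1N\sum_js_j^2\|\boldsymbol\rho_{\ell j}\|^2\ge\frac1\theta\Big\langle\frac{s^2}{a_{\ell-1}+b_\ell s^2}\Big\rangle_S .
$$

This is the first inequality of item 3. The second follows in the same way from $\mathcal P_\ell\subseteq\mathcal M_{\ell+1}$.

Finally, add the known vector $\mathbf V_1\hat{\mathbf z}$ to $\mathcal M_1$. Then $\|\hat{\mathbf z}-\mathbf z^0_0\|^2\ge\sum_j\|\boldsymbol\rho_{1j}\|^2$, and (17) gives item 4. ∎

### B. Comparison with the SE

Take $x$ from Proposition 1, and let $T\varepsilon\le1$. Assume that

$$
f_S^\pm,\ p_S,\ \langle s^2\rangle_S\ \text{ are within a factor } e^\varepsilon\text{ of }\ f^\pm,\ p,\ m\quad\text{for }D=\ln(b/a)\in[-x,1]. \tag{19}
$$

Run the SE from $\mathcal V_x$. Whenever a query changes a coordinate of $(a,b)$, make the move at that coordinate. Let $(\bar a,\bar b)$ be the resulting precisions. Initially, $(a,b)\le\Gamma(\bar a,\bar b)$ with $\Gamma=\theta^2$.

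Suppose this bound holds for some $\Gamma\ge1$ before a query that changes $a_\ell$. By (7), $\bar b_\ell\le e^xf^+(\bar a_{\ell-1},\bar b_\ell)$. Item 3, monotonicity and homogeneity then give

$$
a_\ell^{\rm new}\le\Gamma\big[\theta^2+(\theta-1)e^x\big]\bar a_\ell^{\rm new}.
$$

The same holds for $b_\ell$, since $\bar a_\ell\le e^xf^-(\bar a_\ell,\bar b_{\ell+1})$. As $e^x\le L$, we may take $\Gamma=\exp(CT^2L\varepsilon)$ after $T$ queries.

Proposition 1 holds for every sequence of moves, including this random one. By item 4, the event

$$
\mathcal B=\Big\{\tfrac1N\|\hat{\mathbf z}-\mathbf z^0_0\|^2<R_C(T/L^3)-CT^2L\varepsilon\Big\}
$$

has probability, in the block model,

$$
\mathbb P_S(\mathcal B)\le CJTe^{-c\varepsilon^2hN}. \tag{20}
$$

For part (b), (19) holds exactly. Take $\varepsilon=C\sqrt{(\ln N)/N}$ with $C$ large. The claim is trivial unless $T^2L\varepsilon$ is small. In that case, the hypotheses of Proposition 2 hold and (20) is at most $CT/N$. Taking expectations proves (b).

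### C. General spectra

Fix $L$, $T$ and small $\varepsilon,\delta>0$. Let $Q$ be the quantile function of $\mu$. Cut $(0,1)$ at the finitely many jumps of $Q$ larger than $\delta/2$. Subdivide the pieces into intervals with lengths in $[2h,4h]$, taking $h$ so small that $Q$ oscillates by at most $\delta$ inside each interval.

Replace $Q$ on each interval by its value at the midpoint. The oscillations sum to at most $S_{\max}$, so the squared $L^2$ error is at most $4h\delta S_{\max}$. This defines block matrices $\mathbf S$ with $N_j\ge hN$ for large $N$, and

$$
\limsup_N\|\mathbf S_\ell-\mathbf S\|_F^2/N\le4h\delta S_{\max}.
$$

Condition (19) holds for small $\delta$ and large $N$.

Run the given algorithm, unchanged, in both the true model and the block model. The joint laws of $(\mathbf z_0^0,\mathbf U,\mathbf V,\mathbf y)$ differ only in the conditional mean of $\mathbf y$. Let $\mathbf M_S$ be the product of the block weights. Telescoping gives

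$$
\mathrm{KL}(\mathbb P\|\mathbb P_S)=\tfrac12\mathbb E\|\mathbf M-\mathbf M_S\|_F^2\le C_L(h\delta+o(1))N, \tag{21}
$$

where $C_L$ depends only on $L$ and $S_{\max}$. The data processing inequality gives

$$
\mathbb P(\mathcal B)\ln\frac1{\mathbb P_S(\mathcal B)}\le\mathrm{KL}(\mathbb P\|\mathbb P_S)+\ln2 .
$$

The factor $h$ cancels between (20) and (21), leaving $\limsup_N\mathbb P(\mathcal B)\le C_L\delta/\varepsilon^2$. Let $\delta\to0$ and then $\varepsilon\to0$. This proves (a). ∎

## Appendix D: Proof of Theorem 3

### A. Validity of the SE

The limiting error of ML-VAMP is $p(D_1)$. This is the linear Gaussian case of [3, Theorem 1]. We verify it directly, because the initial values $b_\ell=0$ lie on the boundary of the hypotheses there.

Let $\mathbf A_\ell=a_\ell\mathbf V_{\ell+1}(\mathbf r_\ell^+-\mathbf z_\ell^0)$ and $\mathbf B_\ell=b_\ell\mathbf U_\ell^{\mathsf T}(\mathbf r_\ell^--\mathbf z_\ell^0)$, and define $\mathbf O_\ell$ as in Appendix C. The rotated estimation error in layer $\ell$ is

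$$
\mathbf e=(a_{\ell-1}\mathbf I+b_\ell\mathbf S_\ell^2)^{-1}(\mathbf A_{\ell-1}+\mathbf S_\ell\mathbf B_\ell),
$$

and (5) reads

$$
\mathbf A_\ell=\mathbf O_\ell[(a_\ell+b_\ell)\mathbf S_\ell\mathbf e-\mathbf B_\ell],\qquad
\mathbf B_{\ell-1}=\mathbf O_{\ell-1}^{\mathsf T}[(a_{\ell-1}+b_{\ell-1})\mathbf e-\mathbf A_{\ell-1}].
$$

By (6), the diagonal coefficient of $\mathbf B_\ell$ in the first bracket has trace zero. So does the coefficient of $\mathbf A_{\ell-1}$ in the second.

Unrolling the recursion expresses each error as a finite sum of words in the $\mathbf O_\ell^{\pm1}$ and diagonal matrices, applied to the independent Gaussian vectors $\mathbf A_0$ and $\mathbf B_L$. In each word, a Haar factor and an adjacent inverse are separated by a traceless diagonal matrix. Among the terms of $\mathbf A_{\ell-1}$ and $\mathbf B_\ell$, those with the same source have distinct sequences of Haar factors.

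By asymptotic freeness [16], for a diagonal weight $\boldsymbol\Lambda$ that is a bounded continuous function of $\mathbf S_\ell$,

$$
\mathbb E\,\mathbf A_{\ell-1}^{\mathsf T}\boldsymbol\Lambda\mathbf B_\ell=o(N),\qquad 
\mathbb E\,\mathbf A_{\ell-1}^{\mathsf T}\boldsymbol\Lambda\mathbf A_{\ell-1}=\tfrac1N\mathrm{tr}(\boldsymbol\Lambda)\,\mathbb E\|\mathbf A_{\ell-1}\|^2+o(N),
$$

and the second identity also holds for $\mathbf B_\ell$.

Suppose the incoming errors have limiting variances $a_{\ell-1}$ and $b_\ell$. Then $\mathbf e$ has variance $\langle1/(a_{\ell-1}+b_\ell s^2)\rangle$. The outgoing error $\mathbf A_\ell$ has variance $(a_\ell+b_\ell)-2b_\ell+b_\ell=a_\ell$, and similarly $\mathbf B_{\ell-1}$ has variance $b_{\ell-1}$. Induction proves the claim.

### B. A moving lower barrier

Let $u^k$ and $w^k$ be the values after the $k$th forward and reverse passes. In particular, $u^1_\ell=-\ell\ln m$. For $x,v>0$, define

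$$
X_1=-x,\qquad F(X_{\ell+1})=F(X_\ell-v)+v=F(X_\ell)+\psi(X_\ell)-\psi(X_\ell-v).
$$

By (8), there is $C_1\ge1$ such that $X_{\ell+1}$ exists and

$$
X_\ell\le X_{\ell+1}\le X_\ell+C_1ve^{X_\ell}, \tag{22}
$$

as long as the right side is nonpositive.

Suppose $X_L\le0$, and set

$$
\tilde u_\ell=\sum_{i=1}^\ell\psi(X_i-v),\qquad \tilde w_\ell=\tilde u_{\ell-1}+X_\ell .
$$

These are nonpositive and satisfy

$$
\tilde w_\ell=\tilde w_{\ell+1}-\psi(\tilde w_{\ell+1}-\tilde u_\ell),\qquad \tilde u_\ell=\tilde u_{\ell-1}+\psi(\tilde w_\ell-v-\tilde u_{\ell-1}).
$$

Suppose $u^k\ge\tilde u-jv$ for an integer $j\ge0$. The first identity, monotonicity and $w_L=0$ give $w^k\ge\tilde w-jv$. If $j\ge1$, the second identity and $u_0=0$ give $u^{k+1}\ge\tilde u-(j-1)v$. Therefore

$$
u^k\ge\tilde u-jv\quad\Longrightarrow\quad u^{k+j}\ge\tilde u,\qquad w_1^{k+j}\ge-x . \tag{23}
$$

*Early iterations.* Take $x\ge1$ and $v=e^{x-1}/(C_1L)$. By (22), $X_\ell\le-x+(\ell-1)/L\le0$. By (8),

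$$
\tilde u_\ell\le-\ell\ln m+CLe^{-x}\le u_\ell^1+C_2L^2e^{-2x}v
$$

for a constant $C_2$. Apply (23) from the first iteration, with $j=k-1$ and $x=\max\{1,\frac12\ln(C_2L^2/(k-1))\}$. Since $1-p(-x)\ge ce^{-x}$,

$$
2p(w_1^k)-1\le1-c\min(1,\sqrt k/L). \tag{24}
$$

*Late iterations.* Suppose every coordinate of $u^k$ is at least $-Y$. Take $x=Y/(4L)$ and $v=x/(C_1L)$. By (22), all the $X_\ell$ lie in $[-x,0]$, so $0\ge\tilde u\ge-L(x+v)\ge-Y/2$. For every integer $j\ge4C_1L^2$, (23) gives

$$
u^{k+j}\ge-Y/2,\qquad w_1^{k+j}\ge-Y/(4L).
$$

Iterating from $Y=L\ln m$ yields

$$
2p(w_1^k)-1\le Ce^{-ck/L^2}. \tag{25}
$$

Use (24) when $k/L^2$ is below a large constant and (25) above it. This proves Theorem 3. ∎

## Appendix E: Proof of Corollary 1

Let $\mathcal G$ be the noiseless nonlinear network, and take $\delta_L\le1$. Induction over the layers gives

$$
\|\mathcal G(\mathbf z)-\mathbf M\mathbf z\|\le C_L\delta_L(\sqrt N+\|\mathbf z\|). \tag{26}
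$$

*Lower bound.* Choose $c$ so that $R_C(c)\ge0.995$, and $L_0$ so that $T=\lfloor cL^3\rfloor\ge L$. In Appendix C, fix $\varepsilon$ and then $\delta,h$ so that $CT^2L\varepsilon$ and $C_L\delta/\varepsilon^2$ are sufficiently small. If $\delta_L^2\le h\delta$, then by (26) the upper bound in (21) also holds for the nonlinear model, with a larger $C_L$. The same argument then gives $\liminf_N\mathrm{mse}\ge0.99$.

*MAP error.* For a given $\mathbf y$, the minimizers of both the linear and the nonlinear objective lie in the ball $\|\mathbf z\|\le\|\mathbf y\|+C_L\sqrt N$. By (26), the objectives differ on this ball by at most $C_L\delta_L(N+\|\mathbf y\|^2)$. The linear objective is $1$-strongly convex, so the squared distance between the minimizers is at most four times this amount.

The linear minimizer is $1$-Lipschitz in $\mathbf y$, and (26) bounds the change in $\mathbf y$ between the two models. Hence the MAP error differs from that of the linear model by an amount that tends to zero with $\delta_L$, uniformly in $N$. Its upper limit is at most $0.51$ when $\delta_L$ is small. ∎
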